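\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\KL}{\mathop{\mathrm{KL}}\nolimits}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A note on rescaled targets: a short proof that the Kullback--Leibler divergence is unique among Bregman divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider Bregman divergences from a target $\pi$ whose normalising constant is unknown. Crucinio showed that, up to a scalar factor, only the Kullback--Leibler divergence turns every rescaling of $\pi$ into an additive constant, which a gradient flow ignores. We give a short, self-contained proof. It evaluates the hypothesis at a target taking two positive values and integrates the resulting identity once. The generator is only assumed to be convex, and no theorem on functional equations is needed.
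\end{abstract}

\section{Introduction}

Many sampling algorithms approximate a gradient flow which decreases a divergence from the target distribution; the Langevin diffusion is the best known example \citep{jko}. As the target is usually available only up to a positive factor, one wants a divergence for which this factor does not matter. \citet[Theorem 3.1]{chen} proved that such a requirement selects the Kullback--Leibler (KL) divergence among $f$-divergences, and \citet[Proposition 1]{crucinio} proved the same among Bregman divergences. Related results on finite spaces identify KL as the intersection of these two classes \citep{csiszar,amari,jiao}.

The only earlier proof of the Bregman statement that we know of is that of \citet{crucinio}. It fixes an arbitrary target $\pi$ and uses perturbations of mass zero, averages over measurable sets and a level set argument to show that $\Phi'(\pi)-\Phi'(c\pi)$ is constant almost everywhere, where $\Phi$ is the generator. It then converts this into a functional equation for $z\mapsto\Phi'(e^z)$, shows that this function has a point of continuity, and appeals to a theorem of \citet{friedman}.

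In this note we replace that argument with two identities, \eqref{eq:test} and \eqref{eq:symmetric} below. The first comes from moving mass between two sets, a perturbation already used by \citet{crucinio}, who follows \citet{chen}. Our simplification is to choose the \emph{target} to be constant on each of the two sets. This gives an equation for $\Phi'$ at every point, with no measure theory left to do. The second identity solves that equation in one line. It is the multiplicative form of a symmetry argument which \citet{shapiro} gave for Cauchy's additive equation, and we write it out in full.

The proof is in Section~\ref{sec:main}. Section~\ref{sec:conditions} shows that the same test densities handle the requirement that rescaling preserve only the minimiser.

\subsection*{Notation}
Let $\lambda$ be a measure on a measurable space $E$. We write $\cM_\lambda(E)$ for the finite, non-negative, non-zero measures having a density w.r.t.\ $\lambda$, and $\cP_\lambda(E)$ for those of mass one. Measures are identified with their densities, and $1_A$ is the indicator of $A$. We use the convention $0\cdot\infty=0$.

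Throughout, $A$ and $A'$ are fixed disjoint sets of finite positive $\lambda$-measure. Such sets exist whenever $\cP_\lambda(E)$ has two distinct elements $\mu,\nu$: take $\{\mu-\nu>\varepsilon\}$ and $\{\nu-\mu>\varepsilon\}$ for small $\varepsilon>0$. Thus we exclude only the case in which there are no two distributions to compare.

\section{Background}

\subsection{Sampling from an unnormalised target}

To sample from $\pi\in\cP_\lambda(E)$, one chooses a divergence $D$ and follows a gradient flow of $\cF(\mu)=D(\mu|\pi)$ over probability measures, for instance in the Wasserstein, Fisher--Rao or Stein metric (see \citealp{chen}). In practice one has access to $c\pi$ for an unknown $c>0$. If
\begin{equation}
\label{eq:condition}
D(\mu|c\pi)-D(\mu|\pi)\quad\text{is independent of }\mu\in\cP_\lambda(E),
\end{equation}
then the two objectives differ by a constant and have the same gradient flows. Since divergences can be infinite, we impose \eqref{eq:condition} only on those $\mu$ for which both terms are finite.

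\subsection{Bregman divergences}

Let $\Phi:(0,\infty)\to\R$ be convex. At a point where $\Phi$ is not differentiable, $\Phi'$ denotes any fixed subgradient, so that $\Phi'$ is always non-decreasing.

\begin{definition}
For $u,v>0$ let
\begin{equation}
\label{eq:integrand}
b_\Phi(u,v)=\Phi(u)-\Phi(v)-(u-v)\Phi'(v)=\int_v^u[\Phi'(r)-\Phi'(v)]\,dr\ \geq 0.
\end{equation}
Define $b_\Phi(0,v)$ and $b_\Phi(u,0)$ as the corresponding monotone limits in $[0,\infty]$, and set $b_\Phi(0,0)=0$. The Bregman divergence between $\mu,\pi\in\cM_\lambda(E)$ is
\[
B_\Phi(\mu|\pi)=\int b_\Phi(\mu(x),\pi(x))\,d\lambda(x).
\]
\end{definition}

The generator $\Phi(t)=t\log t-t+1$ gives $b_\Phi(u,v)=u\log(u/v)-u+v$, and we write $\KL(\mu|\pi)$ for the resulting divergence. On probability measures it is the usual KL divergence.

\section{Main Result}
\label{sec:main}

The following is \citet[Proposition 1]{crucinio}; its conventions are discussed in Remark~\ref{rem:conventions}.

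\begin{proposition}
\label{prop:main}
The difference $B_\Phi(\mu|c\pi)-B_\Phi(\mu|\pi)$ is independent of $\mu\in\cP_\lambda(E)$ for every $c>0$ and every $\pi\in\cM_\lambda(E)$ if and only if $B_\Phi=a\KL$ for some constant $a\geq0$.
\end{proposition}

\begin{proof}
Multiples of KL have the property because, for $\mu$ of mass one,
\begin{equation}
\label{eq:kl}
\KL(\mu|c\pi)=\KL(\mu|\pi)-\log c+(c-1)\pi(E).
\end{equation}

For the converse, put $g=\Phi'-\Phi'(1)$, fix $c,t>0$, and take
\begin{equation}
\label{eq:densities}
\pi=t\,1_A+1_{A'},\qquad
\mu_s=s\,\frac{1_A}{\lambda(A)}+(1-s)\,\frac{1_{A'}}{\lambda(A')},\qquad 0<s<1.
\end{equation}
Both divergences are finite, and the terms $\Phi(\mu_s)$ cancel in their difference, leaving
\begin{equation}
\label{eq:test}
B_\Phi(\mu_s|\pi)-B_\Phi(\mu_s|c\pi)=s\,[g(ct)-g(t)]+(1-s)\,g(c)+C,
\end{equation}
where $C$ does not involve $s$. By hypothesis \eqref{eq:test} is constant in $s$, so for all $c,t>0$
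\begin{equation}
\label{eq:increment}
g(ct)-g(t)=g(c).
\end{equation}
Since $g$ is monotone, $G(u)=\int_1^u g(t)\,dt/t$ is defined for all $u>0$. Dividing \eqref{eq:increment} by $t$ and integrating from $1$ to $u$ gives
\begin{equation}
\label{eq:symmetric}
G(cu)-G(c)-G(u)=g(c)\log u.
\end{equation}
The left-hand side is symmetric in $c$ and $u$, so $g(c)\log u=g(u)\log c$. Taking $c=e$ gives $g=a\log$ with $a=g(e)\geq0$. By \eqref{eq:integrand},
\[
b_\Phi(u,v)=a\int_v^u\log(r/v)\,dr=a\,[u\log(u/v)-u+v],
\]
that is, $B_\Phi=a\KL$.
\end{proof}

The value $a=0$ gives the zero divergence, and a factor $a>0$ only changes the speed of a gradient flow. The next two remarks concern other ways of reading the hypothesis and are not needed for the proof.

\begin{remark}
\label{rem:conventions}
The statement in \citet{crucinio} has $\mu\in\cM_\lambda(E)$, but its proof checks KL at mass one, uses perturbations which preserve mass, and concludes that $B_\Phi=a\KL$. We have stated the result accordingly. Letting the mass of $\mu$ vary strengthens the hypothesis, so our uniqueness argument applies unchanged. However, KL itself then fails the condition, since $\log c$ in \eqref{eq:kl} becomes $\mu(E)\log c$.

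It also suffices to assume the condition for targets of mass one. Write the target in \eqref{eq:densities} as $Z\bar\pi$ with $\bar\pi\in\cP_\lambda(E)$, apply \eqref{eq:condition} to $\bar\pi$ with the factors $Z$ and $cZ$, and subtract.
\end{remark}

\begin{remark}
The zeros of the densities in \eqref{eq:densities} are only a convenience. Let $\lambda$ be $\sigma$-finite, and suppose that $B_\Phi(\mu|c\pi)=B_\Phi(\mu|\pi)+K(c,\pi)$, with $K(c,\pi)\in\R$, is assumed only for strictly positive $\mu\in\cP_\lambda(E)$ and $\pi\in\cM_\lambda(E)$. Choose $\rho$ of mass $m<1$ which vanishes on $A\cup A'$ and is positive elsewhere, and use the densities $\pi+\rho$ and $(1-m)\mu_s+\rho$. They agree outside $A\cup A'$, so the first divergence in \eqref{eq:test} is finite, and by hypothesis so is the second. The region outside $A\cup A'$ contributes only to $C$, and the other two terms on the right of \eqref{eq:test} are multiplied by $1-m$. Hence \eqref{eq:increment} follows as before.
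\end{remark}

\section{Alternative Conditions}
\label{sec:conditions}

\citet{crucinio} also asks when $\pi$ and $c\pi$ give problems with the same minimisers, and studies the sufficient condition that the two objectives be affinely related. For the divergences $B_\Phi$, the densities \eqref{eq:densities} let us treat the minimisers directly.

\begin{proposition}
\label{prop:minimisers}
Every $\pi\in\cP_\lambda(E)$ minimises $B_\Phi(\cdot|c\pi)$ over $\cP_\lambda(E)$ for every $c>0$ if and only if $B_\Phi=a\KL$ for some constant $a\geq0$.
\end{proposition}

\begin{proof}
Multiples of KL have the property by \eqref{eq:kl}. For the converse, take $g$, $\pi$ and $\mu_s$ as in the previous proof, and let $Z=t\lambda(A)+\lambda(A')$. Then $\pi/Z=\mu_{s_0}$ with $s_0=t\lambda(A)/Z\in(0,1)$, so $s\mapsto B_\Phi(\mu_s|c\pi)$ has a minimum at $s_0$ for every $c>0$. If $\Phi$ is differentiable at $t/Z$ and $1/Z$, the derivative at $s_0$ vanishes, which reads
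\[
g(ct)-g(c)=g(t/Z)-g(1/Z).
\]
The right-hand side does not involve $c$, and $c=1$ shows that it equals $g(t)$. This is \eqref{eq:increment}.

A convex function has at most countably many points of non-differentiability, and both $t/Z$ and $1/Z$ are injective functions of $t$. Thus \eqref{eq:increment} holds for all $c$ and all but countably many $t$. The exceptions do not affect integration in $t$, so \eqref{eq:symmetric} holds for all $c,u>0$ and we conclude as before.
\end{proof}

Proposition~\ref{prop:minimisers} is close in spirit to the axiomatic characterisation of KL projections by \citet{csiszar}, and we claim no priority for it on finite spaces.

\section{Discussion}

The proof of Proposition~\ref{prop:main} shows that the obstruction to using other Bregman divergences is already present on two points. Condition \eqref{eq:condition} forces the difference between the values of $\Phi'$ at two heights of the target to depend only on the ratio of those heights, and one integration then identifies the logarithm. Apart from the existence of $A$ and $A'$, the dominating measure plays no role, so discrete and continuous targets are covered together.

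Like the original result, ours concerns divergences obtained by integrating a scalar Bregman divergence. It does not restrict objectives outside this class, such as the kernel Stein discrepancy, which can also be minimised without knowing the normalising constant \citep{korba}.

\end{document}
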